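# The Sample Complexity of Learning Representations from Random Latent Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent state observed through an unknown nonlinear map can be identified if an observed variable shifts it additively. Recovery is known to take polynomially many samples when the remaining variation in the state is Gaussian. We determine what happens when the law of this noise is unknown. We consider a $d$-dimensional state, Gaussian shifts of scale $\sigma$ relative to the noise, and an arbitrary finite class of encoders. For noise satisfying a Poincaré inequality, we show that accuracy $\varepsilon$ costs $d^{\Theta(\log(1/\varepsilon)/\log\sigma)}$ samples over a wide range of parameters. The lower bound holds even when the learner only has to choose between two linear encoders. For sub-Gaussian noise there is a threshold: with $\sigma=d^\gamma$, the sample complexity is polynomial if $\gamma>1/4$ and is $\exp(\tilde\Theta(d^{1-4\gamma}))$ if $\gamma<1/4$. One estimator attains both upper bounds. It penalizes the residual variance of an encoder by low-degree Hermite moments of the residual and of its square. It depends logarithmically on the size of the class and requires neither completeness nor a smooth observation map.

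## 1 Introduction

Random perturbations are a common source of supervision for representation learning. An experimenter randomizes doses and measures gene expression, or a robot applies random controls and records images. In a basic model of such data, an observed instrument $Z$ moves a latent state $D=Z+U$, and we see a high-dimensional observation $X$ of that state. If the noise $U$ is Gaussian, regressing $Z$ on $X$ recovers the state up to a linear map. Otherwise the regression returns $D-\mathbb E[U\mid D]$, a nonlinear distortion of it. Identifiability theorems show that the distortion can be removed with infinite data. However, the law of $U$ is an unknown distribution in $d$ dimensions, which is far too expensive to estimate. This leaves a basic question open: *can the representation be learned from polynomially many samples without knowing the law of the noise?*

We show that the answer depends on the strength $\sigma$ of the instrument, and we determine the dependence for two standard nonparametric noise classes. Our upper bounds come from *Hermite Regularized Encoder Selection* (HRES). Our lower bounds apply to all learners.

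| Noise | Sample complexity | Polynomial when |
|---|---|---|
| Poincaré | $d^{\Theta(\log(1/\varepsilon)/\log\sigma)}$ (Corollary 3.4) | $\sigma\ge d^{\Omega(1)}$, at $\varepsilon=1/\mathrm{poly}(d)$ |
| Sub-Gaussian | $\exp(\tilde\Theta(d/\sigma^4))$ below the threshold (Theorems 4.2, 4.3) | $\sigma\ge d^{1/4+\Omega(1)}$ |

Earlier work on this model is mostly about identification. Saengkyongam et al. (2024) identify the state from a conditional mean restriction, assuming that the noise has an analytic density and a characteristic function without zeros. Lin, Lan and Syrgkanis (2025) allow nuisance factors in the observation. Under bounded completeness, they remove these by minimizing the residual variance subject to an independence constraint. Our objective uses both the conditional mean restriction and the minimum variance criterion. Von Kügelgen et al. (2025) treat finitely many shifts of a Gaussian state. All three results concern population distributions.

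The closest finite-sample result is that of Mhammedi et al. (2020), who learn an encoder from a general finite class using random controls. They assume Gaussian noise and name the relaxation of this assumption as an important direction. We resolve this question for recovering the state from instruments and observations alone; we do not study the subsequent control problem. To our knowledge, no dimension-explicit upper or lower bounds were known for either noise class. Appendix A discusses further work.

## 2 Problem Statement: Learning Encoders from Random Shifts

We are given $n$ independent samples of $(Z,X)$ and a class $\mathcal F$ of candidate encoders, which map observations to $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants, $\theta$ denotes a unit vector, and $U_\theta=\langle\theta,U\rangle$.

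**Structural Equation Model.** The data are generated by

$$
Z\sim N(0,\sigma^2I_d),\qquad D=Z+U,\qquad X=f(D,V). \tag{1}
$$

Here $Z,U,V$ are jointly independent, $\mathbb EU=0$, and $\sigma\ge2$ is known. The measurable map $f$ and the laws of $U$ and of the nuisance $V$ are unknown. Writing $D=Z+U$ fixes the usual affine ambiguity. Corollary 4.4 covers instruments that enter through an unknown matrix.

**Assumption 2.1 (Noise Class).** The law of $U$ belongs to one of two classes.

- The Poincaré class $\mathcal P$: $\operatorname{Var}G(U)\le\mathbb E|\nabla G(U)|^2$ for all smooth $G$.
- The sub-Gaussian class $\mathcal G$: $\mathbb E\exp\langle y,U\rangle\le\exp(|y|^2/2)$ for all $y\in\mathbb R^d$.

Up to scaling, $\mathcal P$ contains every centered log-concave law, while $\mathcal G$ includes discrete and multimodal laws. Neither class requires independent coordinates.

**Assumption 2.2 (Encoder Class).** The class $\mathcal F$ is finite. For some $M\ge10\sigma$, we have $\|\langle\theta,e(X)\rangle\|_8\le M$ for all $e\in\mathcal F$ and all $\theta$. Some $e^\circ\in\mathcal F$ satisfies $\|\langle\theta,e^\circ(X)-D\rangle\|_4\le\eta\le1$ for all $\theta$.

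Allowing $\eta>0$ lets us treat infinite classes through covers.

**Sample Complexity.** The error of an encoder is

$$
\operatorname{err}(e)=\sup_\theta\|\langle\theta,e(X)-D\rangle\|_2 .
$$

Let $n_{\mathcal P}(d,\sigma,\varepsilon)$ be the least $n$ with the following property. For every class with $|\mathcal F|\le2^d$, some learner achieves error at most $\varepsilon\in(0,1]$ with probability at least $2/3$, in every model with noise in $\mathcal P$ that satisfies Assumption 2.2 with $\eta=0$ and $M=10\sigma$. The learner may output an encoder outside $\mathcal F$. We define $n_{\mathcal G}$ in the same way.

**Hermite Regularized Loss.** For an encoder $e$ and a direction $\theta$, define the observable residual and the unobservable error

$$
R=\langle\theta,e(X)-Z\rangle,\qquad \delta=\langle\theta,e(X)-D\rangle=R-U_\theta .
$$

If $\delta=0$, then $\mathbb E[R\mid Z]=0$ and $\mathbb E[R^2\mid Z]$ is constant. We penalize low-degree violations of these two properties. Let $(H_\alpha)_{\alpha\in\mathbb N^d}$ be the orthonormal Hermite basis for the law of $Z$, and let $|\alpha|$ denote the degree. Set

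$$
a=\big(\mathbb E[RH_\alpha(Z)]\big)_{|\alpha|\le K},\qquad b=\big(\mathbb E[R^2H_\alpha(Z)]\big)_{1\le|\alpha|\le K},
$$

$$
\mathcal L_\theta(e)=\mathbb ER^2+\lambda\,(|a|+|b|). \tag{HRES}
$$

We write $\Delta_\theta(e)=\mathcal L_\theta(e)-\mathbb EU_\theta^2$ for the excess loss. For a failure probability $q$, we write $\Gamma=\log(|\mathcal F|/q)+d+K\log(d+1)$.

> **Algorithm 1: Hermite Regularized Encoder Selection (HRES)**
>
> 1. **Input:** degree $K$, weight $\lambda\ge1$, failure probability $q$.
> 2. **Discretize.** Fix a $1/2$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le5^d$.
> 3. **Estimate.** For each $e\in\mathcal F$ and $\theta\in\mathcal N$, estimate $\mathbb ER^2$ and every entry of $a,b$ by median of means with $\lceil24\Gamma\rceil$ blocks. Plug these in to obtain $\hat{\mathcal L}_\theta(e)$.
> 4. **Select.** Return an $\hat e\in\mathcal F$ minimizing $\max_{\theta\in\mathcal N}\big[\hat{\mathcal L}_\theta(e)-\min_{e'\in\mathcal F}\hat{\mathcal L}_\theta(e')\big]$.

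## 3 Hermite Regularized Encoder Selection: The Poincaré Setting

Expanding the square gives

$$
\mathbb E\delta^2=\mathbb ER^2-\mathbb EU_\theta^2-2\,\mathbb E[U_\theta\delta]. \tag{2}
$$

A wrong encoder can therefore have a small residual only if its error cancels part of the noise. A completeness argument would rule this out by inverting the operator $\mathbb E[\,\cdot\mid Z]$, which is unstable. But (2) only requires control of the cross term, and hence of $\mathbb E[\delta\mid U]$. The next lemma obtains this from finitely many moments, with a remainder that does not depend on $d$.

**Lemma 3.1.** *Let the noise be in $\mathcal P$, let $K\le\sigma^2$, and set $\tau_K=\sqrt{(K+1)!}/\sigma^{K+1}$. Whenever $\delta\in L^2$,*

$$
\operatorname{Var}\big(\mathbb E[\delta\mid U]\big)\le|a|^2+\tau_K^2\,\mathbb E\delta^2 .
$$

**Theorem 3.2.** *Suppose that Assumption 2.2 holds and the noise is in $\mathcal P$. Let $K\le\sigma^2$ satisfy $\tau_K\le\varepsilon/8$, and let $\lambda=2$. If $\eta\le c\varepsilon^2$ and*

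$$
n\ge C\,(3d+3)^K(M/\varepsilon)^4\,\Gamma,
$$

*then HRES satisfies $\operatorname{err}(\hat e)\le\varepsilon$ with probability at least $1-q$.*

Each additional degree improves the accuracy by a factor of roughly $\sigma$ and multiplies the sample size by roughly $d$. A trade-off of this form is unavoidable.

**Theorem 3.3.** *There are absolute constants $d_0,C_0$ such that for $d\ge d_0$, every integer $1\le k\le(d-1)^{1/3}$, and every $\varepsilon\le\sigma^{-C_0k}$,*

$$
\min\{n_{\mathcal P},n_{\mathcal G}\}\ge\frac{(d-1)^{k/4}}{1200}-1 .
$$

*This holds even if $\mathcal F$ consists of two linear maps, $X\in\mathbb R^{d+1}$ is an injective function of $D$, and $U$ is a $1$-Lipschitz function of a standard Gaussian vector.*

The construction hides a random high-degree polynomial in one coordinate of the noise. Part of it can be predicted from the state, and the observation reveals that part as an extra feature. The learner cannot tell whether to add this feature or subtract it. Together, the two theorems give our first main result.

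**Corollary 3.4.** *Let $\ell=\log(1/\varepsilon)/\log\sigma$. If $d\ge C$, $20\le\sigma\le d$, $\varepsilon\ge e^{-\sigma}$ and $C\le\ell\le d^{1/3}$, then*

$$
d^{\,c\ell}\le n_{\mathcal P}(d,\sigma,\varepsilon)\le d^{\,C\ell}.
$$

In particular, accuracy $1/d$ takes polynomially many samples when $\sigma=d^\gamma$ for any fixed $\gamma>0$. By Theorem 3.3, it takes superpolynomially many when $\sigma=d^{o(1)}$.

With $K$ close to $\sigma^2$, Theorem 3.2 reaches accuracies of order $\exp(-c\sigma^2)$. Some restriction of this kind is necessary. The following bound exceeds $d^{C\ell}$ once $\log(1/\varepsilon)\gg\sigma^2\log d$.

**Lemma 3.5.** *For $d\ge2$ and $\varepsilon<1/24$,*

$$
n_{\mathcal P}(d,\sigma,\varepsilon)\ge\frac13\exp\left(\frac{\log^2(1/(24\varepsilon))}{8\sigma^2}\right).
$$

## 4 Hermite Regularized Encoder Selection: The Sub-Gaussian Setting

Sub-Gaussian noise can have disconnected support, so Lemma 3.1 is no longer available. We use the moments of the squared residual instead. Let $\varphi$ be the density of $Z$, and define

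$$
w(z)=\frac{\mathbb E\,\varphi(z-U)}{\varphi(z)},\qquad v(z)=\frac{\mathbb E[U_\theta\,\varphi(z-U)]}{\varphi(z)} .
$$

Note that $w>0$ and $\mathbb Ew(Z)=1$. Weighting by $w(Z)$ has the effect of adding a second copy of the noise to the instrument. The observation depends on the two copies only through their sum, so we may exchange them. This turns the unobservable cross term into a moment against a function of the instrument.

**Lemma 4.1 (Exchange Identity).** *Let $U$ be any centered noise with finite variance. If $\mathbb E[w(Z)R^2]<\infty$, then*

$$
\mathbb E[w(Z)\delta^2]=\mathbb ER^2-\mathbb EU_\theta^2+\mathbb E[(w(Z)-1)R^2]-2\,\mathbb E[v(Z)R]. \tag{3}
$$

The last two terms vanish if $\mathbb E[R\mid Z]=0$ and $\mathbb E[R^2\mid Z]$ is constant. Among such encoders, a correct one is therefore the almost surely unique minimizer of $\mathbb ER^2$. In particular, every instance in our lower bounds is identifiable.

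The learner does not know $w$ or $v$, and does not need to. It is enough that they are close to low-degree polynomials of moderate norm.

**Theorem 4.2.** *Suppose that Assumption 2.2 holds, the noise is in $\mathcal G$, and $\sigma\ge3$. Let*

$$
\Lambda=1+\frac d{\sigma^4},\qquad t=\max\Big\{2,\frac{\sigma^2}{3\sqrt d}\Big\},\qquad Q=\frac{e^\Lambda M}{\varepsilon}.
$$

*Run HRES with $\lambda=2e^{4\Lambda}$ and $K=\lceil C\log Q/\log t\rceil$. If $\eta\le Q^{-C}$ and $n\ge(3d+3)^KQ^C\,\Gamma$, then $\operatorname{err}(\hat e)\le\varepsilon$ with probability at least $1-q$.*

**Theorem 4.3.** *For $d\ge2$ and $\varepsilon\le1/4$,*

$$
n_{\mathcal G}(d,\sigma,\varepsilon)\ge\frac18\exp\Big(\frac{d-1}{128\sigma^4}\Big)-1 .
$$

*This holds even if $|\mathcal F|=2$ and $X$ is a bijective function of $D$.*

To read off the threshold, let $\sigma=d^\gamma$ for a fixed $\gamma>0$. If $\gamma>1/4$, then $\Lambda\le2$ and $\log t$ is of order $\log d$, so $(3d+3)^K\le(3d+3)Q^{O_\gamma(1)}$. The sample complexity is then polynomial in $d$, $M$, $1/\varepsilon$ and $\log|\mathcal F|$, at every accuracy. If $\gamma<1/4$ and $1/\mathrm{poly}(d)\le\varepsilon\le1/4$, then for large $d$,

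$$
c\,d^{1-4\gamma}\le\log n_{\mathcal G}\le C\,d^{1-4\gamma}\log d .
$$

**Unknown Loadings.** Both upper bounds extend to instruments whose effect on the state is unknown.

**Corollary 4.4.** *Suppose we observe $W\sim N(0,I_r)$ and $X=f(\bar D,V)$, where $\bar D=AW+\bar\mu+\bar U$, the variables $W,\bar U,V$ are independent, and $\bar U$ is centered and satisfies Assumption 2.1. The vector $\bar\mu$ and the $d\times r$ matrix $A$ are unknown, with $AA^\top\succeq\sigma^2I$. Suppose $\mathcal F$ satisfies the moment bound of Assumption 2.2 and contains an encoder equal to $\bar D$.*

*Then the guarantees of Theorems 3.2 and 4.2 can be attained for an invertible affine image $D$ of $\bar D$ that has the form (1). In the sample size, $(3d+3)^K$ becomes $(3r+3)^{K+2}$, and $\Gamma$ increases by $C(d^2+K)\log(r\lambda M/\varepsilon)$.*

**Remark 4.5.** Our results are statistical, since HRES enumerates $\mathcal F$ and $\mathcal N$. They use Gaussian instruments, as one can arrange in a designed experiment. We do not determine the constants in the exponents, or whether polynomially many samples suffice at the critical scale $\sigma\asymp d^{1/4}$.

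## A Further Related Work

**Finite-Sample Representation Learning.** Lyu and Fu (2022) and Jiang (2026) study finite samples in nonlinear ICA, where the latent coordinates are conditionally independent. Lee, Jin and Aragam (2026) treat linear mixing. The difficulty in Theorems 3.3 and 4.3 comes from unknown dependence among the coordinates together with nonlinear mixing.

**Gaussian World Models.** Klindt, LeCun and Balestriero (2026), Zhang et al. (2026), and Mikulasch and Zenke (2026) prove recovery guarantees for predictive objectives with Gaussian latents. In that setting, conditional expectation acts diagonally on Hermite polynomials of the state. We expand only in the instrument.

**Transformation Models.** For bijective $f$, model (1) is a simultaneous equations model of the kind identified by Matzkin (2008) and Berry and Haile (2018). The latter also show that instruments with full support make restrictions on the shape of the noise density unnecessary. Horowitz (1996) gives a root-$n$ estimator in one dimension, and Matzkin (2015) gives asymptotic results in fixed dimension.

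**Techniques.** Adding an instrument-based penalty to a squared loss is the idea of anchor regression (Rothenhäusler et al., 2021). Iterated Poincaré inequalities appear in Bobkov, Götze and Sambale (2019) and Fathi (2021). We compute $\|w\|_2$ by the second moment method of Ingster and Suslina (2003). The near orthogonality of high-degree features used in Theorem 3.3 is familiar from kernel regression (Ghorbani et al., 2021).

## B Proofs for the Poincaré Setting

In both noise classes, $\|U_\theta\|_2\le1$ and $\|U_\theta\|_8\le3$. For $\mathcal P$, applying the inequality to $U_\theta^j$ for $j=1,\dots,4$ bounds the moments of orders $2,4,6,8$ by $1,5,50,825$. For $\mathcal G$, integrating the tail bound gives $\mathbb EU_\theta^8\le768$. Hence $\|\langle\theta,D\rangle\|_8\le5\sigma$, and Assumption 2.2 gives $\|R\|_8,\|\delta\|_8\le2M$.

We write $g(x)=\mathbb E[\delta\mid D=x]$. By (1), $\mathbb E[\delta\mid Z,U]=g(Z+U)$.

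**Proof of Lemma 3.1.** Let $G(u)=\mathbb E\,g(u+Z)$, so that $\mathbb E[\delta\mid U]=G(U)$. Since $g(u_0+Z)\in L^2$ for some $u_0$, the function $G$ is finite and smooth everywhere, and we may differentiate the Gaussian density under the integral. This gives

$$
\partial^\alpha G(u)=\sqrt{\alpha!}\,\sigma^{-|\alpha|}\,\mathbb E[g(u+Z)H_\alpha(Z)].
$$

The entry $\partial^\alpha G$ occurs $j!/\alpha!$ times in the tensor $\nabla^jG$. Moreover, $\mathbb E[\delta H_\alpha(Z)]=a_\alpha$, because $U$ is centered and independent of $Z$. Therefore

$$
|\mathbb E\nabla^jG(U)|^2=\frac{j!}{\sigma^{2j}}\sum_{|\alpha|=j}a_\alpha^2\quad(j\le K),\qquad \mathbb E|\nabla^{K+1}G(U)|^2\le\tau_K^2\,\mathbb E\delta^2 .
$$

The second bound follows from Bessel's inequality at each $u$ and then Jensen's inequality.

Applying the Poincaré inequality to each entry of $\nabla^jG$ gives $\mathbb E|\nabla^jG|^2\le|\mathbb E\nabla^jG|^2+\mathbb E|\nabla^{j+1}G|^2$. By induction,

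$$
\operatorname{Var}G(U)\le\sum_{j=1}^K|\mathbb E\nabla^jG(U)|^2+\mathbb E|\nabla^{K+1}G(U)|^2 .
$$

The claim follows because $j!\le\sigma^{2j}$ for $j\le\sigma^2$. ∎

**Proof of Theorem 3.2.** By Lemma 3.1,

$$
|\mathbb E[U_\theta\delta]|=|\operatorname{Cov}(U_\theta,G(U))|\le|a|+\tau_K\|\delta\|_2 .
$$

Since $\lambda=2$, equation (2) gives $\|\delta\|_2^2\le\Delta_\theta(e)+2\tau_K\|\delta\|_2$, and hence

$$
\|\delta\|_2^2\le2\Delta_\theta(e)+4\tau_K^2 . \tag{4}
$$

In particular, Lemma C.1 applies with $\beta=2\tau_K^2$. For $\theta\in\mathcal N$ it yields $\Delta_\theta(\hat e)\le60\eta+2\tau_K^2+4\omega$, with $\omega$ as defined there.

The map $\theta\mapsto\|\langle\theta,\hat e(X)-D\rangle\|_2$ is a seminorm, so its supremum over the sphere is at most twice its maximum over $\mathcal N$. By (4),

$$
\operatorname{err}(\hat e)^2\le32\tau_K^2+480\eta+32\omega .
$$

The first term is at most $\varepsilon^2/2$. The assumptions on $\eta$ and $n$ make each of the others at most $\varepsilon^2/4$. ∎

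### B.1 Proof of the Matching Lower Bound

**Proof of Theorem 3.3.** Let $m=d-1$ and $\zeta=m^{-1/4}$. Write latent vectors as $(x_0,x')\in\mathbb R\times\mathbb R^m$. Suppose that a learner succeeds with $n$ samples, where $N=n+1\le\zeta^{-k}/1200$.

*Step 1: a polynomial that is flat near $0$ and $1$.* Define

$$
P(y)=\frac{\int_0^y\big(x^2(1-x^2)\big)^kdx}{\int_0^1\big(x^2(1-x^2)\big)^kdx}=\sum_{j\in J}c_jy^j,\qquad\rho=32^{-k}(3\sigma)^{-4k-1},
$$

where $J$ is the set of odd integers in $[2k+1,4k+1]$. Restricting the integral to $[1/2,\sqrt3/2]$ shows that the denominator is at least $\frac13(3/16)^k\ge16^{-k}$. Thus $\sum_j|c_j|\le32^k$.

If $x$ is within $\sigma\zeta$ of $0$ or of $1$, then $|x^2(1-x^2)|\le12\sigma^4\zeta$. Integrating over an interval of length at most $\sigma$, we get

$$
\rho\,|P(y)-y_0|\le\rho\,\sigma(192\sigma^4\zeta)^k\le\zeta^k\qquad\text{if }y_0\in\{0,1\}\text{ and }|y-y_0|\le\sigma\zeta. \tag{5}
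$$

*Step 2: two feature maps.* We work in $\mathcal H=\bigoplus_{j\in J\cup\{k\}}(\mathbb R^m)^{\otimes j}$. Let $\pi$ be the projection onto the ball of radius $2\sqrt m$. Let $\Phi(u)$ have blocks $(\pi(u)/\sqrt m)^{\otimes j}$ for $j\in J$, and a zero block for $j=k$.

For $0<|x|\le\frac32\sigma\sqrt m$, let $\Psi(x)$ have blocks $\rho c_j(2x/\sqrt m)^{\otimes j}$ for $j\in J$. Their total norm is at most $1$ by the choice of $\rho$. Let the block $j=k$ be the nonnegative multiple of $x^{\otimes k}$ that makes $|\Psi(x)|=1$. For all other $x$, let $\Psi(x)$ be a fixed unit vector.

For $|u|\le2\sqrt m$ and $x,\tilde x$ in the range above,

$$
\langle\Phi(u),\Psi(x)\rangle=\rho P\Big(\frac{2\langle u,x\rangle}m\Big),\qquad|\langle\Psi(x),\Psi(\tilde x)\rangle|\le\left(\frac{|\langle x,\tilde x\rangle|}{|x||\tilde x|}\right)^k. \tag{6}
$$

The inequality follows from Cauchy–Schwarz, since every block is a multiple of a tensor power of order at least $k$.

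*Step 3: the instances.* Draw a standard Gaussian $T\in\mathcal H$. Let $\phi(u)=\langle T,\Phi(u)\rangle$ and $\psi(x)=\langle T,\Psi(x)\rangle$. Let $\mu=C_1^{-k}$ for a large absolute constant $C_1$. For a sign $s\in\{\pm1\}$ and $\xi\sim N(0,I_d)$, set

$$
U=\Big(\frac{\xi_0}2+s\mu\,\phi(\xi'),\ \frac{\xi'}2\Big),\qquad X=\big(D_0-s\mu\rho\,\psi(D'),\ D',\ \psi(D')\big).
$$

The class consists of the two linear maps $e_\pm(x_0,x',x_d)=(x_0\pm\mu\rho x_d,\ x')$. We have $e_s(X)=D$.

We claim that this is a valid instance with probability at least $0.98$ over $T$. The function $\phi$ is odd, so $\mathbb EU=0$. Let $\|T_j\|$ be the supremum of $\langle T_j,v_1\otimes\dots\otimes v_j\rangle$ over unit vectors, where $T_j$ is the $j$-th block of $T$. Using a $1/(2j)$-net in each factor,

$$
\mathbb E\|T_j\|\le2\sqrt{2jm\log(1+4j)}\le4j\sqrt m .
$$

The Lipschitz constant of $\phi$ is at most $\sum_{j\in J}j2^{j-1}\|T_j\|/\sqrt m$, whose expectation is at most $C^k$. By Markov's inequality and the choice of $C_1$, the function $\mu\phi$ is $\frac12$-Lipschitz with probability at least $0.99$. In that case $\xi\mapsto U$ is $1$-Lipschitz. The Gaussian Poincaré and concentration inequalities then place its law in $\mathcal P\cap\mathcal G$.

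Next, $\psi(x)\sim N(0,1)$ for each fixed $x$. By Markov's inequality, with probability at least $0.99$ over $T$ we have $\|\psi(D')\|_8\le4$. Since $8\mu\rho\le1$, both encoders then satisfy the moment bound with $M=10\sigma$. This proves the claim.

*Step 4: the sign is hidden.* Let $\mathbb P_s$ be the law of $N$ samples, averaged over $T$. The variables $(Z_i,\xi_i')_{i\le N}$ are independent of $T$, and their law does not depend on $s$. They determine $D_i'=Z_i'+\xi_i'/2$ and $y_{il}=2\langle\xi_i',D_l'\rangle/m$.

By Bernstein's inequality for sums of products of Gaussians, outside an event of probability $CN^2e^{-c\sqrt m}$ the following hold for all $i\ne l$:

$$
|\xi_i'|\le2\sqrt m,\qquad0<|D_i'|\le\tfrac32\sigma\sqrt m,
$$

$$
|y_{ii}-1|\le\sigma\zeta,\qquad|y_{il}|\le\sigma\zeta,\qquad|\langle D_i',D_l'\rangle|\le\zeta|D_i'||D_l'| .
$$

Since $\log N\le m^{1/3}\log m$, the exceptional probability is at most $0.01$ for $d\ge d_0$. Condition on values of $(Z_i,\xi_i')_{i\le N}$ that satisfy these bounds. The rest of the data is determined by

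$$
Y_i=X_{i,0}-Z_{i,0}=\frac{\xi_{i,0}}2+s\mu\,\langle T,\Phi(\xi_i')-\rho\Psi(D_i')\rangle,\qquad\tilde Y_i=X_{i,d}=\langle T,\Psi(D_i')\rangle .
$$

The vector $(Y,\tilde Y)$ is centered Gaussian, with some covariance $\Sigma_s$. The two diagonal blocks do not depend on $s$. The first is at least $I/4$, and by (6) the second is at least $(1-N\zeta^k)I\succeq I/4$. The remaining entries are

$$
\operatorname{Cov}(Y_i,\tilde Y_l)=s\mu\rho\,\big(P(y_{il})-\langle\Psi(D_i'),\Psi(D_l')\rangle\big).
$$

By (5) and (6), each has absolute value at most $2\zeta^k$, including when $i=l$.

Let $\Sigma_0$ be the block diagonal part, and let $\nu_j$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_s-\Sigma_0)\Sigma_0^{-1/2}$. Then $(\sum_j\nu_j^2)^{1/2}\le12N\zeta^k\le0.01$, and

$$
\mathrm{KL}\big(N(0,\Sigma_s)\,\|\,N(0,\Sigma_0)\big)=\tfrac12\sum_j\big(\nu_j-\log(1+\nu_j)\big)\le\tfrac12\sum_j\nu_j^2 .
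$$

By Pinsker's inequality, each conditional law is within $0.005$ of $N(0,\Sigma_0)$ in total variation. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.02$.

*Step 5: a learner would reveal the sign.* Train $\hat e$ on the first $n$ samples. On the last sample, guess that $s$ is the sign of $(\hat e_0(X)-X_0)X_d$. Since $D_0-X_0=s\mu\rho X_d$, the guess is correct whenever $|\hat e_0(X)-D_0|<\mu\rho|X_d|$.

As $\sigma\ge2$, we can choose $C_0$ so that $\varepsilon\le\mu\rho/200$. The guess can then fail only in one of four ways:

- The instance is invalid, which has probability at most $0.02$.
- The instance is valid and the learner fails, which has probability at most $1/3$.
- The learner succeeds but $|\hat e_0(X)-D_0|\ge10\varepsilon$, which has probability at most $0.01$.
- $|X_d|\le1/20$, which has probability at most $0.04$ because $X_d\sim N(0,1)$ under $\mathbb P_s$.

The error probability is below $0.41$ under each sign. Thus $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge0.18$, contradicting Step 4. ∎

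**Proof of Corollary 3.4.** Take $K+1=\lceil2\log(8/\varepsilon)/\log\sigma\rceil$. Since $\sigma\ge20$ and $\varepsilon\ge e^{-\sigma}$, we have $K+1\le\sigma$. Hence $\tau_K\le\sigma^{-(K+1)/2}\le\varepsilon/8$. Also $K\le2\ell+2$ and $M/\varepsilon=10\sigma^{1+\ell}\le10d^{1+\ell}$, so Theorem 3.2 gives the upper bound. For the lower bound, apply Theorem 3.3 with $k=\lfloor\min\{\ell/C_0,(d-1)^{1/3}\}\rfloor$. ∎

### B.2 Proof of the Lower Bound at High Accuracy

**Proof of Lemma 3.5.** Let $U$ have the product density $p(u)=\exp(-2\sum_i|u_i|)$. The standard Laplace law has Poincaré constant $4$ (Bobkov and Ledoux, 1997). By scaling and tensorization, the law of $U$ is in $\mathcal P$.

Let $h=\frac12\log(1/(24\varepsilon))$. Let $S$ exchange the first two coordinates on $\{x:x_1,x_2\ge h\}$ and act as the identity elsewhere. This is an involution that preserves Lebesgue measure. Consider the two models $X=D$ and $X=S(D)$, with $\mathcal F=\{\mathrm{id},S\}$. The moment bound holds because $\|\langle\theta,S(D)\rangle\|_8\le2^{1/8}\cdot5\sigma$.

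The conditional densities of $X$ given $Z=z$ are $p(x-z)$ and $p(S(x)-z)$. They coincide when $z_1,z_2\le h$, because on the exchanged region they depend on $(x_1,x_2)$ only through $x_1+x_2$. The laws of $n$ samples are therefore within total variation $ne^{-h^2/(2\sigma^2)}$.

By symmetry, $X$ has the same marginal law in both models. The event $\{Z_1,Z_2\ge0,\ U_1,U_2\ge h\}$ has probability $e^{-4h}/16$. Conditionally on it, $U_1-U_2$ has density $e^{-2|u|}$ and is independent of $Z$, so $|D_1-D_2|\ge1$ with probability at least $e^{-2}$. The first coordinates of the two encoders are thus at $L^2$ distance at least $e^{-2h-1}/4>2\varepsilon$.

No output is accurate in both models, so a successful learner requires $ne^{-h^2/(2\sigma^2)}\ge1/3$. ∎

## C Proofs for the Sub-Gaussian Setting

**Proof of Lemma 4.1.** Let $\tilde U$ be an independent copy of $U$. By the definitions of $w$ and $v$, and by exchanging $U$ and $\tilde U$,

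$$
\mathbb E[w(Z)U_\theta\delta]=\mathbb E[U_\theta\,g(Z+\tilde U+U)]=\mathbb E[\tilde U_\theta\,g(Z+\tilde U+U)]=\mathbb E[v(Z)\delta].
$$

The hypothesis implies $\mathbb E[w(Z)\delta^2]<\infty$. Applying Cauchy–Schwarz and the same exchange to $|U_\theta|$ and $|\delta|$ shows that all these integrals converge absolutely.

Since $U$ is centered and independent of $Z$, we have $\mathbb E[v(Z)\delta]=\mathbb E[v(Z)R]$ and $\mathbb E[w(Z)U_\theta^2]=\mathbb EU_\theta^2$. Now multiply $\delta^2=R^2-U_\theta^2-2U_\theta\delta$ by $w(Z)$ and take expectations. ∎

**Proof of Theorem 4.2.** Norms of functions of $z$ are taken under the law of $Z$.

*Step 1: Hermite decay of $w$ and $v$.* Let $\xi$ be an independent standard Gaussian vector. Using the sub-Gaussian bound twice, for $x^2\le1/2$ we get

$$
\mathbb Ee^{x\langle U,\tilde U\rangle}\le\mathbb Ee^{x^2|U|^2/2}=\mathbb Ee^{x\langle\xi,U\rangle}\le\mathbb Ee^{x^2|\xi|^2/2}=(1-x^2)^{-d/2}\le e^{x^2d}. \tag{7}
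$$

The function $\kappa_u(z)=\varphi(z-u)/\varphi(z)$ has Hermite coefficients $u^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$, and $\mathbb E[\kappa_u\kappa_{\tilde u}]=e^{\langle u,\tilde u\rangle/\sigma^2}$. Define

$$
w_t=\mathbb E_U\,\kappa_{\sqrt tU},\qquad v_t=\mathbb E_U[U_\theta\,\kappa_{\sqrt tU}].
$$

Since $2t/\sigma^2\le2/3$, these integrals converge in $L^2$. Their coefficients of degree $j$ are $t^{j/2}$ times those of $w$ and $v$. By Cauchy–Schwarz and (7),

$$
\max\{\|w_t\|_2^2,\|v_t\|_2^2\}\le\big(\mathbb Ee^{2t\langle U,\tilde U\rangle/\sigma^2}\big)^{1/2}\le e^{2t^2d/\sigma^4}\le e^{8\Lambda}.
$$

Hence $w$ and $v$ have norm at most $e^{4\Lambda}$, and their parts of degree above $K$ have norm at most $e^{4\Lambda}t^{-K/2}$.

Split both functions at degree $K$ in (3). The low-degree parts contribute at most $e^{4\Lambda}(|b|+2|a|)\le\lambda(|a|+|b|)$. The high-degree parts contribute at most $e^{4\Lambda}t^{-K/2}(\|R^2\|_2+2\|R\|_2)$. Therefore

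$$
\mathbb E[w(Z)\delta^2]\le\Delta_\theta(e)+\beta,\qquad\beta=8M^2e^{4\Lambda}t^{-K/2}. \tag{8}
$$

*Step 2: removing the weight.* Let $\mathsf T_\varrho$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite coefficients of degree $j$ by $\varrho^j$. Borell's (1982) reverse hypercontractive inequality states that $\|\mathsf T_\varrho F\|_{p'}\ge\|F\|_p$ for positive $F$, whenever $p'<p<1$ and $0\le\varrho\le\sqrt{(1-p)/(1-p')}$.

We have $w=\mathsf T_{1/\sqrt2}\,w_2$, where $w_2$ denotes $w_t$ at $t=2$. Moreover $\mathbb Ew_2=1$, and (7) gives $\mathbb Ew_2^2\le e^{4\Lambda}$. Hölder's inequality gives $1\le(\mathbb Ew_2^{1/3})^{3/5}(\mathbb Ew_2^2)^{2/5}$, so $\|w_2\|_{1/3}\ge e^{-8\Lambda}$. Taking $p=1/3$ and $p'=-1/3$, we obtain $(\mathbb Ew^{-1/3})^3\le e^{8\Lambda}$.

Now apply Hölder's inequality to $\delta^2=(w\delta^2)^{1/7}(w^{-1/3})^{3/7}(\delta^4)^{3/7}$:

$$
\|\delta\|_2^{14}\le e^{8\Lambda}(2M)^{12}\,\mathbb E[w(Z)\delta^2]. \tag{9}
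$$

*Step 3: selection.* By (8), $\Delta_\theta(e)\ge-\beta$, so Lemma C.1 applies. Together with (8) and (9), it gives for every $\theta\in\mathcal N$

$$
\|\langle\theta,\hat e(X)-D\rangle\|_2^{14}\le e^{8\Lambda}(2M)^{12}\,(30\lambda\eta+2\beta+4\omega).
$$

By taking the constants in the theorem large, each of $\lambda\eta$, $\beta$ and $\omega$ can be made smaller than any fixed power of $1/Q$. The right side is then at most $(\varepsilon/2)^{14}$. Passing from $\mathcal N$ to the sphere costs a factor of two. ∎

### C.1 Proof of the Exponential Lower Bound

**Proof of Theorem 4.3.** Let $m=d-1$. Let $B$ be a uniform sign, and let $\xi'\sim N(0,I_m)$ be independent of it. Define $\chi(x')=1$ if $|x'|^2>m(\sigma^2+\frac12)$, and $\chi(x')=-1$ otherwise. For $s\in\{\pm1\}$, set

$$
U=(sB,\ \mathbf 1\{B=1\}\,\xi'),\qquad X=(D_0-s\chi(D'),\ D'),\qquad e_\pm(x)=(x_0\pm\chi(x'),\ x').
$$

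The noise is centered, and $\mathbb Ee^{\langle y,U\rangle}\le\cosh(y_0)e^{|y'|^2/2}\le e^{|y|^2/2}$. We have $e_s(X)=D$. The other encoder differs from $D$ by a vector of length $2$, so the moment bound holds.

Given $B$, the variable $|D'|^2$ is a chi-square variable $Y$ with $m$ degrees of freedom, multiplied by $\sigma^2$ or by $\sigma^2+1$. The standard bound $\mathbb P(|Y/m-1|\ge x)\le2e^{-mx^2/8}$ for $x\in(0,1)$, applied with $x=1/(4\sigma^2)$, gives

$$
\mathbb P(\chi(D')\ne B)\le2e^{-m/(128\sigma^4)}.
$$

When $\chi(D')=B$, we have $X=(Z_0,D')$ under both signs. Coupling the two models through $(Z,B,\xi')$ shows that the laws of $n+1$ samples are within total variation $2(n+1)e^{-m/(128\sigma^4)}$.

Train a successful learner on $n$ samples. On the last sample, guess that $s$ is the sign of $(\hat e_0(X)-X_0)\chi(X')$. The guess is correct if $|\hat e_0(X)-D_0|<1$. By Chebyshev's inequality, this has probability at least $\frac23\cdot\frac{15}{16}=\frac58$. The total variation is therefore at least $1/4$, which gives the claim. ∎

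### C.2 Proof for Unknown Loadings

**Proof of Corollary 4.4.** Let $\Pi$ be the orthogonal projection onto the row space of $A$. The vector $(I-\Pi)W$ is independent of $(\Pi W,X)$. Hence $A_e=\mathbb E[e(X)W^\top]$ satisfies $A_e\Pi=A_e$ for every $e$, and $A_e=A$ for the true encoder.

On half of the sample, estimate all entries of all $A_e$ by median of means. With probability at least $1-q/2$, every estimate $\hat A_e$ has operator norm error at most $\upsilon=CMr\sqrt{\Gamma/n}\le\sigma/4$. Let $\hat A$ be the estimate with the largest $d$-th singular value, which is at least $\sigma/2$.

The matrix $\hat O=(\hat A\hat A^\top)^{-1/2}\hat A$ has orthonormal rows and satisfies $\|\hat O(I-\Pi)\|_{\rm op}\le2\upsilon/\sigma$. The singular values of $\hat O\Pi$ are therefore within $2\upsilon/\sigma$ of $1$. Replacing them by $1$ gives a matrix $O$ with orthonormal rows, $O^\top O=\Pi$, and $\|O-\hat O\|_{\rm op}\le4\upsilon/\sigma$.

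Condition on this half of the sample. Let $Z=\sigma OW$ and $B=\sigma(AO^\top)^{-1}$, so that $\|B\|_{\rm op}\le1$. Then

$$
D=B(\bar D-\bar\mu)=Z+B\bar U
$$

has the form (1), and contractions preserve both noise classes.

Note that $|\bar\mu|\le M$. Enlarge the class to all encoders $B'e-\mu'$, where $B'$ and $\mu'$ range over $\eta/(2M)$-nets of $\{\|B'\|_{\rm op}\le1\}$ and $\{|\mu'|\le M\}$. The new class satisfies Assumption 2.2 with parameters $2M$ and $\eta$. For the value of $\eta$ required by either theorem, its log-cardinality exceeds $\log|\mathcal F|$ by at most $Cd^2\log(\lambda M/\varepsilon)$.

On the other half, run HRES with the Hermite basis of $W$ and the residual $\hat R=\langle\theta,e(X)-\sigma\hat OW\rangle$. For the exact residual $R$, changing the basis does not change the loss, because $\mathbb E[R\mid W]$ and $\mathbb E[R^2\mid W]$ depend only on $Z$. Since $\|R-\hat R\|_4\le8\upsilon$, Bessel's inequality shows that replacing $R$ by $\hat R$ changes the loss by at most $C\lambda M\upsilon$. Lemma C.1 therefore holds with $\omega=C\lambda M^2(3r+3)^{(K+2)/2}\sqrt{\Gamma/n}$. The rest of both proofs is unchanged. ∎

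### C.3 Auxiliary Lemma

**Lemma C.1 (Selection).** *Suppose that Assumptions 2.1 and 2.2 hold, that $n\ge C\Gamma$, and that $\Delta_\theta(e)\ge-\beta$ for all $e\in\mathcal F$ and $\theta\in\mathcal N$. Let*

$$
\omega=C\lambda M^2(3d+3)^{K/2}\sqrt{\Gamma/n}.
$$

*With probability at least $1-q$, HRES satisfies $\Delta_\theta(\hat e)\le30\lambda\eta+\beta+4\omega$ for all $\theta\in\mathcal N$.*

**Proof.** Median of means with $\lceil8x\rceil\le n$ blocks, for $x\ge1$, estimates the mean of a variable $Y$ within $C\|Y\|_2\sqrt{x/n}$ with probability at least $1-e^{-x}$ (Lugosi and Mendelson, 2019). Gaussian hypercontractivity gives $\|H_\alpha(Z)\|_4\le3^{K/2}$ for $|\alpha|\le K$. Hence $RH_\alpha(Z)$ and $R^2H_\alpha(Z)$ have $L^2$ norm at most $4M^23^{K/2}$.

There are at most $(d+1)^K$ indices $\alpha$, so we estimate at most $2(d+1)^K5^d|\mathcal F|$ means. A union bound with $x=3\Gamma$ shows that, with probability at least $1-q$,

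$$
|\hat{\mathcal L}_\theta(e)-\mathcal L_\theta(e)|\le\omega\qquad\text{for all }e\in\mathcal F,\ \theta\in\mathcal N .
$$

For the encoder $e^\circ$, we have $\|R-U_\theta\|_2\le\eta$ and $\|R^2-U_\theta^2\|_2\le\|\delta\|_4\|2U_\theta+\delta\|_4\le7\eta$. Bessel's inequality gives $|a|\le\eta$ and $|b|\le7\eta$, so $\Delta_\theta(e^\circ)\le15\lambda\eta$.

The criterion in step 4 of Algorithm 1 is thus at most $15\lambda\eta+\beta+2\omega$ at $e^\circ$, and hence also at $\hat e$. In particular, for every $\theta\in\mathcal N$,

$$
\hat{\mathcal L}_\theta(\hat e)\le\hat{\mathcal L}_\theta(e^\circ)+15\lambda\eta+\beta+2\omega .
$$

Replacing both estimates by their population values costs a further $2\omega$. Using $\Delta_\theta(e^\circ)\le15\lambda\eta$ once more completes the proof. ∎
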